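# Asymptotically Sharp Spacing Laws for Inverse-Square Potential Field Attitude Guidance with Many Forbidden Zones

Claude

*Autonomous unpublished manuscript*

## Abstract

An Artificial Potential Field (APF) protects a spacecraft instrument by adding one repulsive term for each forbidden zone. This paper determines how far apart $N$ equal zones must be when the repulsion decays as the inverse square of the distance, as in the guidance of Mancini and Ruggiero. The analysis is kinematic and uses the attitude gradient of their hyperbolic potential. One set of gains must serve every target lying at least half a spacing from all forbidden directions: no zone may be entered, and almost every safe initial attitude must settle in a prescribed small neighborhood of the target. A closed-form gain achieves this, within the angular rate limit, under an explicit spacing condition for every $N$. As $N\to\infty$, provided that the zones fit on the sphere, the worst-case critical ratio of spacing to zone radius is asymptotic to $\sqrt{(4/\sqrt3)\ln N}$ for a common gain. It is asymptotic to $\sqrt{(2/\sqrt3)\log_2N}$ when each zone has its own gain. In this limit, the closed form is optimal among common gains and needs 17.7% more spacing than the best individual tuning.

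## 1. Introduction

APF methods are a standard tool for slewing a spacecraft while keeping a sensitive instrument away from bright objects [2,3]. They are cheap to evaluate, but the sum of attractive and repulsive terms can have undesired minima [4], and nearby obstacles can make the goal unreachable [5].

Several designs address these difficulties. Navigation functions combine the obstacles multiplicatively and, under geometric hypotheses, remove undesired minima when an exponent is large enough [6,7]. In [8], conic constraints on the sphere are reduced to that setting by stereographic projection. In [9], a product of attractive and logarithmic terms on $SO(3)$ is paired with Sliding Mode Control (SMC). Another option is to give the repulsion a finite range [10], as in the almost globally stabilizing laws of [11]. In [12], a minimum spacing is used to treat the other obstacles as a bounded disturbance. These works do not determine the spacing needed by an additive field of infinite range.

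Mancini and Ruggiero [1] use such a field to obtain closed-form gains compatible with reaction wheel limits. Their repulsion balances the attraction on the border of a cone of half-angle $\underline\theta$. Their Proposition 1 assumes that the zones are far enough apart to act one at a time. For $N$ zones, their Corollary 1 secures the rate limit if the boresight stays at least $2\arcsin(\sqrt N\sin(\underline\theta/2))$ from every forbidden direction. This is a condition on the trajectory, and it leaves a natural question open: *how far apart must the zones be, and how much would be saved by giving up closed-form gains?*

No spacing proportional to $\underline\theta$ works for all $N$, because inverse-square sums over a two-dimensional set grow logarithmically. The same critical behavior is known for Riesz energies on the sphere [13]. Let $\varrho$ be the ratio of spacing to zone radius, and set
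$$\kappa=\frac{2}{\sqrt3}\,\frac{\ln N}{\varrho^2}.$$
Gains are called *valid* if they give safety and almost global convergence to a small terminal set, for every target at least half a spacing from the forbidden directions. The contributions are the following.

1. **Closed-form design.** A common gain is valid under an explicit condition on $\varrho$, which holds for large $N$ when $\kappa<1/2$. The rate and acceleration bounds obtained in [1] for one zone are preserved.
2. **Individual tuning.** For $\kappa<\ln2$ and large $N$, a convergent iteration gives valid gains.
3. **Optimality.** For large $N$, some configurations admit no valid common gain when $\kappa>1/2$, and no valid gains at all when $\kappa>\ln2$.
4. **Balanced gain.** If the balance rule of [1] is kept and a bounded intrusion into the cones is accepted, the threshold for traps is $\kappa=1$.

The negative results assume that $N$ zones of the given spacing fit on the sphere by area. All results concern the reference kinematics. The repulsive rate differs from the formula printed in [1] by a chain-rule factor, without which two nearly opposite zones can already create a trap (Remark 1).

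The idea of confining undesired equilibria near the obstacles and showing that they are saddles is due to Koditschek and Rimon [6]. Here it is combined with Oler's packing inequality and the $L^2$ boundedness of Riesz transforms to obtain sharp constants.

Section 2 collects notation and known results. Section 3 describes the guidance and states the problem. Section 4 contains the results and proofs. Section 5 evaluates the design formulas, and Section 6 concludes.

**Table 1. Nomenclature**

| Symbol | Description |
|---|---|
| $x,\ x_d,\ n_j$ | Actual boresight, desired boresight, forbidden direction |
| $\theta_j,\ \ell_j$ | Angle and Euclidean distance between $x$ and $n_j$ |
| $\underline\theta,\ a$ | Half-angle and effective radius of a zone |
| $\Delta,\ \varrho,\ \mu$ | Spacing, $\Delta/a$, and $\varrho^{-2}$ |
| $\alpha,\ g_j$ | Attractive gain and normalized repulsive gains |
| $F,\ F^\circ$ | Repulsive field with and without the nearest zone |

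## 2. PRELIMINARIES

### 2.1. Notation

The Euclidean norm is $\|\cdot\|$, and $\operatorname{ang}(x,y)$ is the angle between unit vectors. Quaternion multiplication and conjugation are written $\otimes$ and $\bar q$. The function $\operatorname{sign}_+$ equals $-1$ on negative numbers and $1$ elsewhere. Also, $t_+=\max(t,0)$ and $\beta=2/\sqrt3$.

For a function $f$ on $\mathbb S^2$, $\nabla f$ is the spherical gradient. The symbol $f''(x;v)$ denotes the second derivative along the great circle through $x$ with unit velocity $v$.

In asymptotic statements, $\kappa$ is fixed and $N\to\infty$. Constants $C,c>0$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on $\kappa$ and on parameters chosen in terms of it. They are uniform in all other data.

### 2.2. Definitions and Lemmas

**Definition 1.** For $0<\Delta\le2$, an *$(N,\Delta)$-sky* is a set of at most $N$ points $n_j\in\mathbb S^2$ with $\|n_i-n_j\|\ge\Delta$ for $i\ne j$.

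A cap of Euclidean radius $r\le2$ has area $\pi r^2$, and the open caps of radius $\Delta/2$ about the $n_j$ are disjoint. Hence a sky has at most $16/\Delta^2$ points, and at most $(1+2r/\Delta)^2$ of them lie within distance $r$ of any $x\in\mathbb S^2$. Integrating this count gives, for $r\ge\Delta$,
$$\sum_{k\ne j}\frac1{\|n_k-n_j\|^{3}}\le\frac{18}{\Delta^3},\qquad \sum_{\|x-n_k\|>r}\frac1{\|x-n_k\|^{3}}\le\frac{27}{r\Delta^2},\qquad \sum_{k\ne j}\frac1{\|n_k-n_j\|}\le\frac C{\Delta^2}.\tag{1}$$
The first constant is $\int_1^\infty3s^{-4}(4s^2+4s)\,ds$.

**Lemma 1** (Oler [14]). *A compact convex planar set of area $A$ and perimeter $P$ contains at most $\beta A+P/2+1$ points with mutual distances at least 1.*

**Lemma 2** (Riesz transforms on a smooth surface; see [15]). *The operators*
$$T_sf(x)=\int_{\{y\in\mathbb S^2:\ \|x-y\|>s\}}\frac{x-y}{\|x-y\|^3}f(y)\,d\sigma(y),$$
*where $\sigma$ is surface measure, are bounded from $L^2(\mathbb S^2)$ to $L^2(\mathbb S^2;\mathbb R^3)$, uniformly in $s>0$.*

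**Lemma 3** (Łojasiewicz [16]; center-stable manifold theorem [17]).

*(i) A trajectory of a real-analytic gradient flow that stays in a compact subset of its domain converges to a critical point.*

*(ii) Suppose that the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has a neighborhood such that the points whose forward orbits stay in it form a null set.*

## 3. MODELING AND PROBLEM STATEMENT

### 3.1. Attitude kinematics and pointing constraints

Vectors are expressed in inertial coordinates. For a target attitude $q_d$, let $q_e=q\otimes\bar q_d=(\eta,\epsilon)$. The error and the boresight $x$ satisfy
$$\dot q_e=\tfrac12(0,\omega)\otimes q_e,\qquad \dot x=\omega\times x.\tag{2}$$
Let $D=2\arccos|\eta|$ and $d(x)=\operatorname{ang}(x,x_d)$. Then $D\ge d(x)$. Equality holds at the *direct attitude over $x$*, for which $q_e$ is the shortest rotation taking $x_d$ to $x$.

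Put $\theta_j=\operatorname{ang}(x,n_j)$ and $\ell_j=\|x-n_j\|=2\sin(\theta_j/2)$. For $0<\underline\theta<\pi/4$, the safe set is $\mathcal A=\{q:\theta_j\ge\underline\theta\ \text{for all }j\}$. Define
$$\underline\epsilon=\sin(\underline\theta/2),\qquad a=a(\underline\theta)=\frac{2\sin(\underline\theta/2)}{\sqrt{\cos(\underline\theta/2)}}.$$
The effective radius $a$ is very close to $\underline\theta$: the difference is 0.15% at $15^\circ$.

### 3.2. Potential field guidance

Fix $0<\bar\epsilon\le\underline\epsilon$, and call $\mathcal T=\{\|\epsilon\|<\bar\epsilon\}$ the *terminal set*. The attractive rate of [1], with the sign that reduces the error in (2), is
$$\omega_a=-\alpha\operatorname{sign}_+(\eta)\frac{\epsilon}{\max(\|\epsilon\|,\bar\epsilon)},\qquad\alpha>0.\tag{3}$$

Let $(\tilde\eta_j,\tilde\epsilon_j)$ be the shortest rotation from $x$ to $n_j$. The repulsive potential of [1] is $\zeta_j/\|\tilde\epsilon_j\|$. Descending its attitude gradient gives, up to a constant factor,
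$$\omega_{r,j}=-\zeta_j\,\tilde\eta_j\frac{\tilde\epsilon_j}{\|\tilde\epsilon_j\|^3}=-4\zeta_j\frac{x\times n_j}{\ell_j^3},\qquad \zeta_j=\tfrac14g_j\alpha a^2,\quad g_j\ge0.\tag{4}$$
The reference rate is $\omega^*=\omega_a+\omega_r$, where $\omega_r=\sum_j\omega_{r,j}=\alpha\,x\times F(x)$ and
$$F=-\nabla\Phi=a^2\sum_jg_jK(x,n_j),\qquad \Phi=a^2\sum_j\frac{g_j}{\ell_j},\qquad K(x,n)=\frac{x-n}{\|x-n\|^3}-\frac{x}{2\|x-n\|}.\tag{5}$$
Thus $\dot x=\omega_a\times x+\alpha F$. Direct differentiation gives
$$K(x,n_j)=\frac{\cos(\theta_j/2)}{\ell_j^2}\nabla\theta_j,\qquad \Big(\frac1{\ell_j}\Big)''(x;v)=\frac{3(v\cdot n_j)^2}{\ell_j^5}-\frac{1-\ell_j^2/2}{\ell_j^3}.\tag{6}$$
Using $\sin^2t\ge t^2\cos t$ on $[0,\pi/2]$ and $|v\cdot n_j|\le\sin\theta_j$, one obtains
$$\|K(x,n_j)\|\le\theta_j^{-2}\le\ell_j^{-2},\qquad |(1/\ell_j)''|\le2\ell_j^{-3},\qquad \|\partial_xK(x,n_j)\|\le C\ell_j^{-3}.\tag{7}$$
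On the border of zone $j$, its own term in $F$ has norm $g_j$. The balance rule of [1] therefore corresponds to $g_j=1$.

Solutions are absolutely continuous curves satisfying (2) with $\omega=\omega^*$ almost everywhere. Let $U=U_a(D)+\Phi(x)$, where $U_a'(D)=\min\{1,\sin(D/2)/\bar\epsilon\}$ and $U_a(D)=D$ outside $\mathcal T$. Then
$$\dot U=-\|\omega^*\|^2/\alpha\quad\text{almost everywhere}.\tag{8}$$
This includes times when $\eta=0$, since at almost all of them $\dot\eta=0$, and hence $\dot D=\omega^*\cdot\omega_a=0$.

For $s=\pm1$, let $\omega_s$ be $\omega^*$ with $\operatorname{sign}_+(\eta)$ replaced by $s$. On $\eta=0$, this branch gives $\dot\eta=\frac12(s\alpha-\omega_r\cdot\epsilon)$. So at least one branch leaves the surface toward its own side with speed at least $\alpha/2$. Since (8) keeps $x$ away from the poles of $\Phi$, solutions exist for all $t\ge0$. They need not be unique.

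**Remark 1.** The rate printed in [1] omits $\tilde\eta_j$ in (4) and takes $\zeta_j=\alpha\underline\epsilon^2$. It corresponds to $\Phi=2\underline\epsilon^2\sum_j\cot(\theta_j/2)$, whose $j$-th term has a conical minimum at $-n_j$.

Take $n_1\perp x_d$. Let $p$ lie at angle $\underline\theta$ beyond $n_1$ on the great circle from $x_d$, and put $n_2=-p$. The gradients of $d$ and of the first repulsive term cancel at $p$. The second term equals $2\underline\epsilon^2\tan(\operatorname{ang}(x,p)/2)$, so $d+\Phi$ has a strict local minimum at $p$. By (8), all attitudes near the direct attitude over $p$ are trapped. Thus the convergence assertion of [1, Corollary 1] can fail even for two nearly opposite zones. The factor $\tilde\eta_j$ removes this singularity.

### 3.3. Problem statement

**Definition 2.** A target is *admissible* for an $(N,\Delta)$-sky if $\|x_d-n_j\|\ge\Delta/2$ for all $j$. Gains $(g_j)$ are *valid* for the sky if, for every admissible target:

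(V1) every solution starting in $\mathcal A$ stays in $\mathcal A$;

(V2) for almost every initial attitude in $\mathcal A$, every solution converges to an equilibrium in $\mathcal T$.

The gains may depend on the sky but, as in [1], not on the target. An equilibrium in $\mathcal T$ satisfies $\|\epsilon\|=\bar\epsilon\|F\|$, so exact convergence to $q_d$ is impossible unless $F(x_d)=0$. The tolerance $\bar\epsilon$ may be arbitrarily small. For fixed $(g_j)$, the gain $\alpha$ only rescales time.

Write $\varrho=\Delta/a$, $\mu=\varrho^{-2}$ and $\kappa=\beta\mu\ln N$. The problem is to find the smallest $\varrho$ for which every $(N,\Delta)$-sky has valid gains, either common to all zones or individual.

## 4. GUIDANCE STRATEGIES AND THEIR LIMITS

This section first bounds the repulsion of the distant zones and gives a convergence criterion. It then presents two gain designs and proves that both are asymptotically optimal.

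### 4.1. Cumulative repulsion

Set
$$S=\beta\ln N+14.$$

**Lemma 4.** *Let $v$ be a unit tangent vector at $x$, and let $J$ be a set of $m$ zones of an $(N,\Delta)$-sky, all with $\theta_j\ge r$. Put $Q=\Delta^2\sum_{j\in J}(v\cdot K(x,n_j))_+$.*

*(i) If $r\ge\Delta/2$, then $Q<S$.*

*(ii) If $r\ge\Delta$, then $Q\le\beta\,(\ln(m\Delta^2/r^2))_++C_0$, where $C_0$ is an absolute constant.*

*Proof of Lemma 4.* Write $n_j=\exp_x(\Delta y_j)$ with $\|y_j\|=\theta_j/\Delta$. The exponential map of the sphere does not increase distances, so the $y_j$ have mutual distances at least 1. By (6) and (7), the $j$-th term of $Q$ is at most $(-v\cdot y_j)_+/\|y_j\|^3$.

For $t>0$, the set $\Omega_t=\{y:t\|y\|^3\le-v\cdot y\}$ is compact and convex. Its area is $\frac1{2t}\int_{-\pi/2}^{\pi/2}\cos\phi\,d\phi=1/t$. For $y\in\Omega_1$,
$$\|y+v/2\|^2\le\|y\|^2-\|y\|^3+\tfrac14\le\tfrac4{27}+\tfrac14.$$
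So $\Omega_1$ lies in a disc of perimeter less than 4, and $\Omega_t$ has perimeter less than $4/\sqrt t$.

Let $t_1\ge t_2\ge\dots$ be the positive terms of $Q$. Lemma 1 gives $i\le\beta/t_i+2/\sqrt{t_i}+1\le(1+\sqrt{\beta/t_i})^2$. Therefore
$$t_i\le\min\Big\{\frac{\Delta^2}{r^2},\ \frac{\beta}{(\sqrt i-1)^2}\Big\}.$$

In case (i), the first four terms total at most $4+4+2.16+1.16$. The others, if any, total at most $\beta\int_4^N(\sqrt s-1)^{-2}ds\le\beta(\ln N+2)$. The sum is less than $S$.

In case (ii), the terms with $i\le\lceil r^2/\Delta^2\rceil$ total at most 2. Each remaining term is at most $\beta/i+Ci^{-3/2}$, and summation gives the claim. ∎

Let $F^\circ(x)$ be $F(x)$ with a nearest zone omitted. Every other zone is at distance at least $\Delta/2$ from $x$. Taking $v$ along $F^\circ$ gives, for gains not all zero,
$$\|F^\circ(x)\|<\mu S\max_jg_j.\tag{9}$$

The next lemma shows that the logarithm disappears in mean square over the zones.

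**Lemma 5.** *For every $(N,\Delta)$-sky and all real $c_k$,*
$$\sum_j\Big\|\sum_{k\ne j}c_kK(n_j,n_k)\Big\|^2\le\frac{C}{\Delta^4}\sum_kc_k^2.$$

*Proof of Lemma 5.* Let $B_k$ be the cap of Euclidean radius $\Delta/8$ about $n_k$, of area $\sigma_0=\pi\Delta^2/64$. Let $f$ equal $c_k/\sigma_0$ on $B_k$ and zero elsewhere. For $x\in B_j$, the truncation in $T_{\Delta/2}$ removes $B_j$ and retains every other cap. By (5) and the mean value theorem,
$$\Big\|T_{\Delta/2}f(x)-\sum_{k\ne j}c_kK(n_j,n_k)\Big\|\le\sum_{k\ne j}M_{jk}|c_k|,\qquad M_{jk}=\frac{C\Delta}{\|n_j-n_k\|^3}+\frac1{2\|n_j-n_k\|}.$$
The symmetric matrix $M$, with zero diagonal, has row sums at most $C\Delta^{-2}$ by (1). Its operator norm obeys the same bound. Now square, average over $B_j$, and sum over $j$. The claim follows from Lemma 2 and $\sigma_0^{-1}\|f\|_{L^2}^2=\sigma_0^{-2}\sum_kc_k^2$. ∎

### 4.2. Convergence criterion

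**Lemma 6.** *For a given target, (V1) and (V2) hold under the following conditions.*

*(H1) $F\cdot\nabla\theta_j>1$ wherever $\theta_j=\underline\theta$.*

*(H2) At every safe boresight $x$ with $\|F(x)\|\ge1$, one has $d(x)>\underline\theta$, and $\Phi''(x;v)+1/d(x)<0$ for some unit tangent vector $v$.*

*Proof of Lemma 6.* Take $\alpha=1$. Near the border of zone $j$, $\dot\theta_j\ge F\cdot\nabla\theta_j-1>0$, which proves (V1). Property (V2) is proved in three steps.

*Every solution converges.* The compact sets $E_s=\{q\in\mathcal A:s\eta\ge0,\ \omega_s=0\}$, $s=\pm1$, are disjoint, because the two branches differ on $\eta=0$. Away from their union, $\|\omega^*\|$ is bounded below. By (8) and the boundedness of the speed, each solution approaches one set $E_s$.

Near $E_s$, the opposite branch can apply only close to $\eta=0$. There $\omega_{-s}$ is close to $2s\epsilon$, so it gives $s\dot\eta<-1/2$. A solution with $s\eta<0$ at a late time would therefore move away from $E_s$. Also, $\dot\eta=0$ at almost every time when $\eta=0$. Hence the solution eventually follows the branch $\omega_s$.

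The set $E_s$ does not meet $\{\|\epsilon\|=\bar\epsilon\}$. Indeed, such a point would have $\|F\|=1$ and $d\le D\le\underline\theta$, contrary to (H2). On the two sides of this surface, the branch is a gradient flow of $-2s\eta/\bar\epsilon+\Phi$ or of $2\arccos(s\eta)+\Phi$. Both functions are analytic there, so Lemma 3(i) gives convergence.

*Limits outside $\mathcal T$ are unstable.* At a point of $E_s\setminus\mathcal T$, $\|F\|=1$. Take $v$ from (H2) and rotate the attitude at unit rate about the fixed axis $x\times v$. The boresight follows the great circle with initial velocity $v$, and $\eta''=-\eta/4$. Thus $D_s=2\arccos(s\eta)$ satisfies, at that point,
$$D_s''=\tfrac12\cot(D/2)\big(1-(D_s')^2\big)\le1/D\le1/d.$$
By (H2), the Hessian of $D_s+\Phi$ has a negative direction.

Cover the compact sets $E_s\setminus\mathcal T$ with finitely many neighborhoods from Lemma 3(ii). This gives a null set $Z$ such that every solution whose limit is outside $\mathcal T$ satisfies $q_e(m)\in Z$ for some integer $m\ge0$.

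*The exceptional initial attitudes form a null set.* Let $q_I$ be the identity quaternion and $m_\epsilon=\max(\|\epsilon\|,\bar\epsilon)$. The attractive part of $\dot q_e$ is $\operatorname{sign}_+(\eta)(q_I-\eta q_e)/(2m_\epsilon)$. Since $m_\epsilon=1$ on $\eta=0$,
$$\dot q_e=\tfrac12\operatorname{sign}_+(\eta)\,q_I+W(q_e),$$
where $W$ is Lipschitz on $\mathcal A$, with some constant $\Lambda$. The function $\operatorname{sign}_+$ is nondecreasing, so any two solutions satisfy
$$\tfrac{d}{dt}\|q_e-q_e'\|^2\ge-2\Lambda\|q_e-q_e'\|^2.$$
Consequently, $q_e(m)\mapsto q_e(0)$ is a well-defined Lipschitz map on the set of states reached at time $m$. It preserves null sets, and a countable union over $m$ completes the proof. ∎

### 4.3. Closed-form gain

**Proposition 1.** *Let $N\ge1$, let $\overline\omega>0$ be the rate limit, and suppose that*
$$\varrho^2\ge2S+7S^{2/3}.\tag{10}$$
*Select*
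$$g_j=g=\frac{\varrho^2}{\varrho^2-S},\qquad\alpha=\frac{\overline\omega}{2g},\qquad\text{so that}\quad\zeta_j=\frac{\overline\omega a^2}{8}.\tag{11}$$
*These gains are valid for every $(N,\Delta)$-sky, and $\|\omega^*\|\le\overline\omega$ on $\mathcal A$. Along any motion in $\mathcal A\setminus\{\eta=0\}$ with $\|\omega\|\le\overline\omega$, one has almost everywhere*
$$\|\dot\omega^*\|\le\overline\omega^2\Big(\frac1{4\bar\epsilon}+\frac1{\underline\epsilon}\Big).\tag{12}$$

*Proof of Proposition 1.* Put $u=\sqrt{\varrho^2-2S}$. Since $S\ge14$, Eqs. (10) and (11) give
$$u\ge6.37,\qquad\varrho\ge8.28,\qquad S\le0.054\,u^3,\qquad g\mu=\frac1{S+u^2},\qquad g=1+g\mu S.$$
On the border of zone $j$, Eq. (9) yields $F\cdot\nabla\theta_j>g-g\mu S=1$, which is (H1).

Now let $\|F(x)\|\ge1$, and let $j$ be a nearest zone. By (7) and (9), $1\le g\mu(\Delta^2/\ell_j^2+S)$, so $\ell_j\le\Delta/u$. For an admissible target, it follows that
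$$d(x)\ge\Delta\big(\tfrac12-\tfrac1u\big)\ge0.34\Delta>a\ge\underline\theta.$$
Also, $\ell_k\ge(1-1/u)\|n_k-n_j\|$ for $k\ne j$. Choose $v\perp n_j$. Eqs. (1), (6), (7) and $\Delta\le2$ give
$$\frac{\Delta}{g\mu u^3}\Big(\Phi''(x;v)+\frac1{d}\Big)\le-\Big(1-\frac2{u^2}\Big)+\frac{36}{(u-1)^3}+\frac{S+u^2}{0.34\,u^3}\le-0.95+0.24+0.63<0.$$
Thus (H2) holds, and Lemma 6 proves validity. On $\mathcal A$,
$$\|\omega^*\|\le\alpha(1+g+g\mu S)=2g\alpha=\overline\omega.$$

It remains to prove (12). The map $\epsilon\mapsto\epsilon/\max(\|\epsilon\|,\bar\epsilon)$ is $1/\bar\epsilon$-Lipschitz, while $\|\dot\epsilon\|\le\overline\omega/2$ and $\alpha\le\overline\omega/2$. Hence $\|\dot\omega_a\|\le\overline\omega^2/(4\bar\epsilon)$.

Differentiating $\omega_r=\frac12\overline\omega a^2\sum_kx\times(x-n_k)/\ell_k^3$ gives
$$\|\dot\omega_r\|\le\tfrac12\overline\omega^2a^2\sum_k\frac{2+\ell_k}{\ell_k^3}.$$
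Let $\ell_0=2\underline\epsilon$. Then $\ell_0\le\Delta/8.28<1/4$ and $a^2\le1.01\,\ell_0^2$. A nearest zone $j$ contributes at most $2.25/\ell_0^3$ to the sum. The others satisfy $\ell_k\ge\|n_k-n_j\|/2$, so by (1) they contribute at most $576/\Delta^3\le1.02/\ell_0^3$. Therefore $\|\dot\omega_r\|\le\overline\omega^2/\underline\epsilon$. ∎

**Remark 2.** The repulsive gain in (11) is that of [1] divided by $\cos(\underline\theta/2)$. The essential change is to multiply the attractive gain by $1-S/\varrho^2$. Passing to body coordinates adds at most $\overline\omega^2$ to (12). The total is below the single-zone bound $\psi\overline\omega^2$ used to size the SMC gain in [1], so that term needs no increase with $N$.

### 4.4. Individually tuned gains

A common gain must protect the most exposed zone, and it makes every other zone repel just as strongly. Individual gains can match the local exposure
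$$F_j=a^2\sum_{k\ne j}g_kK(n_j,n_k).$$

**Proposition 2.** *For each $0<\kappa<\ln2$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\varrho^2\ge\beta\ln N/\kappa$, then for every $(N,\Delta)$-sky the iteration*
$$g_j\leftarrow1+\delta+\|F_j\|,\tag{13}$$
*started from zero and applied to all zones simultaneously, converges geometrically to valid gains. With $\alpha=\overline\omega/4$, these gains give $\|\omega^*\|\le\overline\omega$ on $\mathcal A$.*

*Proof of Proposition 2.* Decreasing $\Delta$ only enlarges the classes of skies and targets, so assume $\varrho^2=\beta\ln N/\kappa$. Then $\mu\to0$. Choose $\kappa'\in(\kappa,\ln2)$ and $\delta\in(0,1)$ such that
$$\bar f:=(1+\delta)(e^{\kappa'}-1)<1-\delta.$$

*Existence.* For large $N$, $\mu S\le0.7$. By (9), the map (13) then preserves the cube $0\le g_j\le7$. By Lemma 5, its Euclidean Lipschitz constant is at most $C\mu$, so it is a contraction. Let $(g_j)$ be its fixed point.

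*Local averages.* Fix $x\in\mathbb S^2$. For $r\ge\Delta$, put
$$J_r=\{j:\theta_j\le r\},\qquad F^r=a^2\sum_{k\notin J_r}g_kK(x,n_k).$$
Then $|J_r|\le9r^2/\Delta^2$. The key estimate is
$$\sum_{j\in J_r}\|F_j-F^r\|\le C\mu\,r^2/\Delta^2.\tag{14}$$
To prove it, split $F_j$ into sources outside and inside $J_{2r}$.

For $k\notin J_{2r}$, Eq. (7) gives $\|K(n_j,n_k)-K(x,n_k)\|\le Cr/\ell_k^3$. By (1), the outer part of $F_j$ is therefore within $C\mu$ of $F^{2r}$. Moreover, $\|F^{2r}-F^r\|\le7a^2|J_{2r}|/r^2\le C\mu$. By Lemma 5 and the Cauchy–Schwarz inequality, the norms of the inner parts sum to at most $C\mu\sqrt{|J_r||J_{2r}|}$. This proves (14).

*Growth across scales.* Fix $B>1$, and set $r_i=B^i\Delta$ and $Y_i=1+\delta+\|F^{r_i}\|$. The fixed point equation gives
$$g_j\le Y_i+\|F_j-F^{r_i}\|.$$
Use this bound on $J_{r_i}\setminus J_{r_{i-1}}$, projecting on the direction $v$ of $F^{r_{i-1}}$. Lemma 4(ii), with $m\Delta^2/r_{i-1}^2\le9B^2$, controls the part containing $Y_i$. Eq. (14) and $\|K\|\le r_{i-1}^{-2}$ control the remainder. Since $Y_i\ge1$,
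$$Y_{i-1}\le Y_i\big[1+\mu(2\beta\ln B+C_1)+CB^2\mu^2\big],$$
where $C_1=C_0+\beta\ln9$ does not depend on $B$.

For $I=\lceil\ln N/(2\ln B)\rceil$, one has $r_I\ge\sqrt N\Delta$, and so $\|F^{r_I}\|\le7\mu$. Iterating down to $i=0$ gives
$$Y_0\le(1+\delta+7\mu)\exp\Big[\kappa\Big(1+\frac{C_1}{2\beta\ln B}\Big)+o(1)\Big].$$
Choose $B$ so that the limit of the exponent is less than $\kappa'$. The fields $F^\circ(x)$ and $F^{\Delta}$ differ by at most nine terms, each of norm $O(\mu)$. Hence, for large $N$,
$$\|F^\circ(x)\|\le\bar f<1-\delta\qquad\text{for all }x\in\mathbb S^2.\tag{15}$$
Taking $x=n_j$ shows that $1<g_j<2$.

*Validity.* On the border of zone $j$, Eqs. (1) and (7) give $\|F^\circ-F_j\|\le Ca^3/\Delta^3<\delta$. Thus $F\cdot\nabla\theta_j\ge g_j-\|F^\circ\|>1$, which is (H1).

If $\|F(x)\|\ge1$, Eq. (15) forces a nearest zone to satisfy $\ell_j\le a\sqrt{2/\delta}=o(\Delta)$. Then $d\ge\Delta/3>\underline\theta$, and for $v\perp n_j$,
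$$\Phi''(x;v)+\frac1d\le-\frac ca+\frac{Ca^2}{\Delta^3}+\frac3\Delta<0$$
for large $N$. So (H2) holds and Lemma 6 applies. Finally, $\|\omega^*\|\le\alpha(1+2+\bar f)\le4\alpha$ on $\mathcal A$. ∎

### 4.5. Necessity of the spacing

The next result assumes $N\Delta^2\le16$, which is necessary for $N$ directions of spacing $\Delta$ to exist.

**Proposition 3.** *Fix $\kappa$. Let $N$ be sufficiently large, with $\varrho^2=\beta\ln N/\kappa$ and $N\Delta^2\le16$.*

*(i) If $\kappa>1/2$, some $(N,\Delta)$-sky has no valid common gain.*

*(ii) If $\kappa>\ln2$, some $(N,\Delta)$-sky has no valid gains $g_j\ge0$.*

*Proof of Proposition 3.* Let $\Gamma\subset\mathbb R^2$ be the hexagonal lattice with minimum distance 1 that contains $e_1=(1,0)$. Its density is $\beta$. Write $\phi$ for the polar angle and fix $\phi_0\in(0,\pi/2)$. Set
$$R=\frac{\sqrt N}{\ln N},\qquad L=\Delta R\le\frac4{\ln N},\qquad\Sigma=\{y\in\Gamma:1\le\|y\|\le R,\ |\phi|\le\phi_0\}.$$
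For large $N$, the points
$$n(y)=\big(\Delta y,\sqrt{1-\Delta^2\|y\|^2}\big),\qquad y\in\Sigma,$$
form an $(N,\Delta)$-sky near the pole $e_3$. Let $h(y)=y_1/\|y\|^3$. On $\Sigma$, $h(y)\ge\cos\phi_0/\|y\|^2$.

Suppose that $x$ is within angle $\underline\theta$ of $n(y)$, where $y\in\Sigma\cup\{0\}$. Then $x=n(z)$ with $\|z-y\|\le\sqrt\mu$. For $y'\in\Sigma\setminus\{y\}$,
$$n(y')-x=\Delta\big(y'-z,\ O(L)\|y'-z\|\big).$$
Hence (5) gives, for any vector $\nu=e_1+O(L)$,
$$-\Delta^2\,\nu\cdot K(x,n(y'))=h(y'-y)+O\Big(\frac{\sqrt\mu}{\|y'-y\|^3}+\frac{L}{\|y'-y\|^2}\Big).\tag{16}$$

Assume that gains $(g_y)$ are valid. Two admissible targets give conflicting requirements.

*Reaching the pole.* For $x_d=e_3$, (V2) provides an equilibrium in $\mathcal T$. Its boresight is within $\underline\theta$ of the pole and satisfies $\|F\|<1$. Eq. (16), with $y=0$ and $\nu=e_1$, yields
$$\mu\sum_{y\in\Sigma}g_yh(y)\le1+o(1).\tag{17}$$

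*Avoiding the zones.* Take $x_d=-e_1$. Let $p_y$ lie at angle $\underline\theta$ beyond $n(y)$ on the great circle from $x_d$. At the direct attitude over $p_y$, the attraction drives the boresight straight toward $n(y)$ with speed $\alpha$. The outward normal to the zone there is $\nu_y=e_1+O(L)$. Thus (V1) requires
$$g_y\ge1+\mu\sum_{y'\ne y}g_{y'}H(y,y'),\qquad H(y,y')=-\Delta^2\,\nu_y\cdot K(p_y,n(y')),\tag{18}$$
and $H$ obeys (16).

*Part (i).* Choose $\phi_0$ so that $\kappa_0=\kappa\sin\phi_0>1/2$. Comparison with an integral gives
$$\mu\sum_{y\in\Sigma}h(y)=2\beta\mu\sin\phi_0\ln R+O(\mu)\to\kappa_0.$$
By (16), $\mu\sum_{y'\ne e_1}H(e_1,y')$ has the same limit. For a common gain, (17) gives $g\le1/\kappa_0+o(1)$. Eq. (18) at $y=e_1$ then gives $g(1-\kappa_0)\ge1-o(1)$. These inequalities are incompatible when $\kappa_0>1/2$.

*Part (ii).* The inequalities (18) are combined with weights that eliminate the unknown gains. Choose $\phi_0$ so that $b=\sin\phi_0-\phi_0\cos\phi_0$ satisfies $b\kappa>\ln2$. Put $\lambda=2\beta\mu b$, so that $R^\lambda\to e^{b\kappa}>2$.

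Let $\chi$ vanish outside $[1,R]$, equal 1 on $[2,R/2]$, and be linear on the two remaining intervals. Define
$$w(y)=\chi(\|y\|)\,\|y\|^{\lambda-2}(\cos\phi-\cos\phi_0)_+.$$
This function is Lipschitz and vanishes on $\Gamma\setminus\Sigma$. It satisfies $w\le C(1+\|y\|)^{-2}$ and, almost everywhere, $\|\nabla w\|\le C(1+\|y\|)^{-3}$. Comparison with an integral gives
$$\mu\sum_{\|y\|\le r}w(y)=r^\lambda-1+O(\mu),\qquad\tfrac12\le r\le R.\tag{19}$$

Fix $y'\in\Sigma$ and put $r=\|y'\|$. Split $\sum_{y\ne y'}w(y)h(y'-y)$ into three regions.

- For $\|y\|\le r/2$, one has $h(y'-y)=h(y')+O(\|y\|/r^3)$. The errors sum to $O(r^{-2})$.
- For $0<\|y-y'\|<r/2$, the lattice sum of $h(y'-y)$ vanishes because $h$ is odd. Replacing $w(y)$ by $w(y)-w(y')$ bounds the contribution by $Cr^{-3}\sum\|y-y'\|^{-1}=O(r^{-2})$.
- Elsewhere, $\|y\|>r/2$ and $\|y-y'\|\ge\|y\|/3$. The contribution is bounded by $C\sum\|y\|^{-4}=O(r^{-2})$.

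The same splitting gives
$$\sum_{y\ne y'}\frac{w(y)}{\|y-y'\|^3}=O(r^{-2}),\qquad\sum_{y\ne y'}\frac{w(y)}{\|y-y'\|^2}=O(r^{-2}\ln N).$$
Since $L\ln N\le4$ and $(r/2)^\lambda=r^\lambda+O(\mu)$, Eqs. (16) and (19) imply
$$\mu\sum_{y\ne y'}w(y)H(y,y')=(r^\lambda-1)h(y')+O(\mu r^{-2}).\tag{20}$$

Multiply (18) by $\mu w(y)$ and sum over $\Sigma$. Using (19), (20) and $w(y')\le\|y'\|^\lambda h(y')$,
$$R^\lambda-1+O(\mu)\le\mu\sum_{y'}g_{y'}\Big[w(y')-\mu\sum_{y\ne y'}w(y)H(y,y')\Big]\le(1+O(\mu))\,\mu\sum_{y'}g_{y'}h(y').$$
By (17), the right side is at most $1+o(1)$. The left side tends to $e^{b\kappa}-1>1$, a contradiction. ∎

For fixed $\kappa<1/2$, condition (10) holds for large $N$. Propositions 1–3 therefore give the following answer to the problem of Section 3.3.

**Corollary 1.** *As $N\to\infty$ with $\kappa$ fixed and $N\Delta^2\le16$, the critical value of $\kappa$ for every sky to have valid gains is $1/2$ for a common gain and $\ln2$ for individual gains. The corresponding spacing ratios are*
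$$\varrho_{\rm common}=\sqrt{\tfrac4{\sqrt3}\ln N},\qquad\varrho_{\rm individual}=\sqrt{\tfrac2{\sqrt3}\log_2N},\qquad\frac{\varrho_{\rm common}}{\varrho_{\rm individual}}=\sqrt{2\ln2}\approx1.177.$$

### 4.6. The balanced gain

The last result treats the choice $g_j=1$. It also shows that traps can form far from the target and many zone radii away from every zone.

**Proposition 4.** *Let $g_j=1$ for all $j$.*

*(i) Suppose that $\varrho^2\ge S+7S^{2/3}$, which holds for fixed $\kappa<1$ and large $N$. Define $\hat\theta$ by $a(\hat\theta)=a/\sqrt{1+\mu S}$, and assume $\bar\epsilon\le\sin(\hat\theta/2)$. Then, for every $(N,\Delta)$-sky and admissible target, (V1) and (V2) hold with $\hat\theta$ in place of $\underline\theta$ in the definition of $\mathcal A$.*

*(ii) For fixed $\kappa>1$, large $N$ and $N\Delta^2\le16$, some $(N,\Delta)$-sky and admissible target have a nonempty open set of trapped attitudes. Their boresights stay at distance at least $\Delta/2$ from every $n_j$, and at angle $\pi/2+o(1)$ from $x_d$.*

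*Proof of Proposition 4.* For (i), the field is unchanged if $\underline\theta$ is replaced by $\hat\theta$ and the gain by $\hat g=1+\mu S$. The new spacing ratio satisfies $\hat\varrho^2=\varrho^2+S$, and $\hat g=\hat\varrho^2/(\hat\varrho^2-S)$. So Proposition 1 applies.

For (ii), use the construction of Proposition 3 with $\kappa\sin\phi_0>1$, and take $x_d=e_1$. Start with the six lattice points of norm 1, whose fields cancel at the pole. Fix $R_0\ge2$, and add the points of $\Sigma$ with $\|y\|\ge R_0$ in order of increasing norm. Add mirror images in the $e_1$ axis together.

By symmetry, $F(e_3)$ remains parallel to $e_1$. By (16), each step increases $-e_1\cdot F(e_3)$ by at most $3\mu/\|y\|^2$, and the total tends to $\kappa\sin\phi_0>1$. Stop when it first exceeds 1. Since $\mu\to0$, the norm of the last point tends to infinity. Thus $V=d+\Phi$ satisfies
$$\|\nabla V(e_3)\|=\|e_1+F(e_3)\|=o(\mu).$$

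Consider the cap of angular radius $t_0\Delta$ about the pole, with $t_0\le1/2$. In this cap, $V''$ has three contributions in every direction.

- By (6), the six central zones give $(3+O(t_0)+O(\Delta))\,\mu/\Delta$.
- By (1) and (7), the other zones give $O(R_0^{-1})\,\mu/\Delta$.
- The attraction gives $|d''|\le|\cot d|=O(\Delta)=o(\mu/\Delta)$.

The constants in these bounds do not depend on $t_0$ or $R_0$. Fixing $t_0$ small and $R_0$ large gives $V''\ge\mu/\Delta$ for large $N$. On the border of the cap,
$$V-V(e_3)\ge\tfrac12t_0^2\mu\Delta-o(\mu\Delta)>0.$$

Over the cap, $U\ge V$, with equality at direct attitudes. So the attitudes with boresight in the open cap and with $U$ below the minimum of $V$ on its border form a nonempty open set. By (8), no solution leaves this set. ∎

## 5. NUMERICAL EXAMPLE

Table 2 evaluates (10) and (11), with $\varrho$ rounded upward. No simulation is involved. The last column is approximately the spacing ratio needed to pass between two zones while keeping the clearance required in [1, Corollary 1].

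**Table 2. Closed-form design**

| $N$ | $S$ | Sufficient $\varrho$ | $g$ | $2\sqrt N$ |
|---|---|---|---|---|
| $10$ | 16.7 | 8.9 | 1.27 | 6.3 |
| $10^2$ | 19.3 | 9.5 | 1.27 | 20 |
| $10^3$ | 22.0 | 10.0 | 1.28 | 63 |
| $10^4$ | 24.6 | 10.5 | 1.29 | 200 |
| $10^6$ | 30.0 | 11.3 | 1.31 | 2000 |

For example, take up to 1000 zones of half-angle $0.5^\circ$, with axes at least $5.01^\circ$ apart. Proposition 1 applies with $\varrho=10$ and $\alpha\approx0.39\,\overline\omega$. It certifies safety, the rate limit and almost global convergence to $\mathcal T$ for every target at least $2.51^\circ$ from all axes. The condition in [1] would certify the rate limit only at boresights about $15.9^\circ$ or more from every axis.

The lower-order terms in (10) dominate at these values of $N$ and are not claimed to be optimal. In particular, (10) does not cover the three-zone example of [1], where $\varrho\approx2.6$.

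## 6. CONCLUSIONS

For the inverse-square guidance (3)–(4), with gains independent of the target, the worst-case spacing of $N$ equal zones grows like $\sqrt{\ln N}$ zone radii. The sharp constant has been found both for a common gain and for individual gains. A closed-form correction of the attractive gain attains the first asymptotically, and a fixed point iteration attains the second. This growth comes from the infinite range of the field, and it does not apply to the other guidance structures in [6–11].

The results concern the reference kinematics and do not include tracking errors or disturbances. Extending them to the full SMC loop, and finding the exact critical spacing for small $N$, remain open.
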